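# A critical exponent for density estimation at oblique cusps under coordinatewise smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax rate for estimating a density at the tip of a known polynomial cusp of order $k>1$ in $\mathbb R^d$ whose axis lies in no coordinate hyperplane. The density belongs to the classical anisotropic Hölder class, with smoothness $s_i$ imposed along the segments of the domain that are parallel to the $i$th axis. The rate is $n^{-\sigma/\{2\sigma+1+k(d-1)\}}$, where $\sigma$ solves a finite problem of linear algebra. This number depends on the $s_i$ only through their minimum $s$, and it is smaller than $s$ unless $s=1$. In the plane we compute it explicitly. In dimension $d\ge3$ there is a critical order. If $k<d/(d-2)$, then $\sigma$ grows linearly with $s$. If $k\ge d/(d-2)$, then $\sigma=1$ for every $s\ge1$, and no estimator converges faster than a histogram. We also obtain the exact rate at a vertex of a simplex on which the same obstruction appears, and the logarithmic price of adaptation on cusps over a bounded range of smoothness.

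## 1. Introduction

The accuracy with which a density can be estimated at a boundary point depends on the shape of its support near that point. The usual explanation is a shortage of data, since a pinched support has little volume. This paper concerns a second effect: a pinched support can also cancel the benefit of smoothness.

Bertin, Klutchnikoff and Ouimet (2025) introduced local polynomial density estimators on general known domains. They work with a class $\Sigma(s,L)$ of densities that agree with a polynomial up to an error $L\|u\|_\infty^s$ around the estimation point. Their main example of a complicated domain is the polynomial sector
$$\mathcal D_k=\{(x,y):0\le x\le1,\ 0\le y\le x^k\},\qquad k>1.$$
At its tip, they obtain the minimax rate $n^{-s/(2s+k+1)}$ for $s\le1$. For $k>2$, their upper bound stays at $n^{-1/(k+3)}$ for all $s\ge1$. Bertin and Klutchnikoff (2026) removed this saturation by means of Christoffel functions, and proved that $n^{-s/(2s+k+1)}$ is minimax over $\Sigma(s,L)$ for every $s>0$. For this class, the sector therefore affects the rate only through its volume, much like a vanishing design density in regression (Gaïffas, 2005).

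Both papers treat isotropic classes. Remarks 2 and 3 of the first one discuss the difficulty of working with partial derivatives on such domains, propose an anisotropic version of $\Sigma(s,L)$, and leave the anisotropic problem open. Elsewhere in the literature, anisotropic smoothness is defined one coordinate at a time, through the pure derivatives $\partial_i^jf$; see, e.g., Goldenshluger and Lepski (2008), Rebelles (2015) and Bertin, El Kolei and Klutchnikoff (2019). For Hölder classes on a cube, this leads to the rate $n^{-\bar s/(2\bar s+1)}$, where $1/\bar s=\sum_i1/s_i$.

The present paper finds the minimax rate for this classical definition on oblique cusps, when smoothness is assumed only inside the support. The answer differs from that for $\Sigma(s,L)$, even when all the $s_i$ have a common value $s$.

- On $\mathcal D_k$, the rate is $n^{-s/(2s+k+1)}$. After a rotation by any angle that is not a multiple of $\pi/2$, the number $s$ is replaced by an explicit staircase function of average slope $k/(2k-1)$. For $1\le s\le3-2/k$, the rate is then exactly $n^{-1/(k+3)}$.
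- On a cusp in dimension $d\ge3$ whose axis lies in no coordinate hyperplane, the rate is the same for all $s\ge1$ if and only if $k\ge d/(d-2)$.
- With unequal $s_i$, the same obstruction determines the rate at a vertex of a suitable simplex, in every dimension $d\ge3$.

A small example shows the mechanism. For a smooth bump $\varphi$ with $\varphi(0)=1$, let
$$g_h(u)=h\Big\{2\varphi\Big(\frac{u_1+u_2}{2h}\Big)-\frac12\varphi\Big(\frac{u_1}{h}\Big)-\frac12\varphi\Big(\frac{u_2}{h}\Big)\Big\}.$$
On the diagonal, $g_h$ is a bump of height $h$ and width $h$, as in a lower bound for Lipschitz functions. Yet $\partial_1^2g_h$ and $\partial_2^2g_h$ are $O(|u_1-u_2|/h^2)$, so they are bounded on the strip $|u_1-u_2|\le h^2$. We show that the best combination of such ridge functions gives the minimax rate, and we determine when it can cancel derivatives of arbitrarily high order.

Related effects are known in analysis. The classical embedding theorems for coordinatewise smoothness require a horn condition on the domain (Besov, Il'in and Nikol'skii, 1978). Dai and Prymak (2022) showed that a Whitney inequality in the uniform norm, with finitely many prescribed directions, fails on some convex bodies. Korn's inequality fails on cusps (Acosta, Durán and López García, 2013), and cusps cause a loss of derivatives for functions that are smooth along arcs (Rainer, 2024). Our upper bound uses algebraic identities between differential operators, an idea found in Smith (1970). To locate the critical order, we use the Lefschetz property of a product of chains (Stanley, 1980; Proctor, 1982) and a discriminant argument in the spirit of Dyson (1947). To our knowledge, the rates below and the critical order $d/(d-2)$ are new.

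Section 2 defines the classes, the cusps and the effective smoothness $\sigma$. Section 3 describes the estimators, and Section 4 states the results. Technical lemmas are gathered in Section 5 and the remaining proofs in Section 6.

## 2. Framework

Let $d\ge2$. The domain $\mathcal D\subseteq\mathbb R^d$ is a known compact set which is the closure of its interior and contains the origin. We observe independent variables $X_1,\dots,X_n$ with density $f$ on $\mathcal D$. The risk of an estimator $\tilde f$ of $f(0)$ is
$$R_n(\tilde f,f)=\big(\mathsf E[\{\tilde f-f(0)\}^2]\big)^{1/2}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $n$, on $f$ or on the bandwidth $h$. Statements about rates are for $n$ large enough.

### 2.1. Anisotropic Hölder classes

Let $e_1,\dots,e_d$ be the canonical basis, let $\mathbf s=(s_1,\dots,s_d)\in(0,\infty)^d$, and put $m_i=\lceil s_i\rceil-1$.

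**Definition 1.** For a continuous function $g$ on $A\subseteq\mathbb R^d$, let $\|g\|_{\mathbf s,A}$ be the smallest $L$ with the following properties. First, $|g|\le L$ on $A$. Second, on every segment $J\subseteq A$ of positive length parallel to some $e_i$, the function $g$ is of class $C^{m_i}$ and
$$|\partial_i^jg(u)|\le L\quad(j\le m_i),\qquad|\partial_i^{m_i}g(u)-\partial_i^{m_i}g(u')|\le L|u_i-u_i'|^{s_i-m_i},\qquad u,u'\in J.$$
The class $\mathcal H(\mathbf s,L)$ consists of the continuous densities $f$ on $\mathcal D$ with $\|f\|_{\mathbf s,\mathcal D}\le L$.

On a cube this is the usual definition. We do not assume that $f$ has a smooth extension beyond its support. Throughout, $L>1/\mathrm{Leb}(\mathcal D)$, and the minimax risk is
$$R_n^*(\mathbf s,L)=\inf_{\tilde f}\sup_{f\in\mathcal H(\mathbf s,L)}R_n(\tilde f,f).$$

### 2.2. Polynomial cusps

Let $v\ne0$ and let $H$ be a linear hyperplane that does not contain $v$. Every $u\in\mathbb R^d$ can be written uniquely as $u=\xi v+\eta$, with $\xi=\xi(u)\in\mathbb R$ and $\eta=\eta(u)\in H$.

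**Definition 2.** Let $k>1$, and let $B\subseteq H$ be a compact convex set that contains $0$ and has nonempty interior in $H$. The cusp of order $k$ with axis $v$ and section $B$ is
$$\mathcal C=\{xv+x^kz:0\le x\le1,\ z\in B\}.$$
Its volume exponent is $\kappa=1+k(d-1)$. We write $p$ for the number of nonzero coordinates of $v$, and call the cusp *oblique* if $p=d$.

The sector $\mathcal D_k$ is a cusp with $p=1$. Its rotations are oblique, except for angles that are multiples of $\pi/2$.

After permuting and rescaling the coordinates, we may assume that
$$v=e_1+\dots+e_p.$$
This changes the norms of Definition 1 by bounded factors. Such a change is harmless, because our upper bounds hold for every $L$ and our lower bounds use arbitrarily small perturbations of the uniform density. We set
$$T=\partial_1+\dots+\partial_p,\qquad s=\min(s_1,\dots,s_p).$$
Thus $T$ is the derivative along the axis.

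### 2.3. Effective smoothness

Let $\Lambda=\{\lambda\in\mathbb R^p:\lambda_1+\dots+\lambda_p=1\}$. For $\alpha\in\mathbb N_0^p$, write $|\alpha|=\sum_i\alpha_i$ and define
$$\nu(\alpha)=k\min(\|\alpha\|_\infty,s)-(k-1)|\alpha|.$$

**Definition 3.** For $p\ge2$, the effective smoothness $\sigma=\sigma_{p,k}(s)$ is the largest $\tau$ for which there are real numbers $c_\alpha$ such that
$$1=\sum_{\alpha:\ \nu(\alpha)\ge\tau}c_\alpha\lambda^\alpha\qquad\text{for all }\lambda\in\Lambda.\tag{2.1}$$
For $p=1$, we set $\sigma_{1,k}(s)=s$.

Since $\nu(0)=0$ and $\nu(\alpha)\le\min(\|\alpha\|_\infty,s)$, we have $0\le\sigma\le s$. Moreover, $\nu(\alpha)\ge0$ implies $|\alpha|\le ks/(k-1)$. Hence the maximum exists, and it can be found by solving finitely many linear systems.

For cusps that are not oblique, our upper bounds require that
$$ks_i\ge\sigma\qquad\text{for all }i>p.\tag{2.2}$$
This condition is empty for oblique cusps, and it always holds when the $s_i$ are equal.

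## 3. Statistical procedure

In this section, $\mathcal D$ contains a cusp $\mathcal C$.

### 3.1. Kernel estimators

Since $B$ is convex, contains $0$ and spans $H$, there is a basis $v_2,\dots,v_d$ of $H$ such that $\sum_jt_jv_j\in4^{-k}B$ for all $t_2,\dots,t_d\in[0,1]$. Put $v_1=v$ and write $u=\sum_{j=1}^dy_jv_j$. For $0<h\le1$, the parallelepiped
$$\Pi_h=\{u:h/4\le y_1\le h,\ 0\le y_j\le h^k\text{ for }j\ge2\}$$
is contained in $\mathcal C$.

Fix an integer $M$ and a smooth function $K$ supported in $[1/2,1]$ such that $\int K=1$ and $\int x^jK(x)\,\mathrm dx=0$ for $1\le j<M$. With $K_h(x)=K(x/h)/h$, define
$$\mathbb K_h(u)=\frac{K_h(y_1)\prod_{j=2}^dK_{h^k}(y_j)}{|\det(v_1,\dots,v_d)|},\qquad\hat f_h=\frac1n\sum_{l=1}^n\mathbb K_h(X_l).$$
The order $M$ is chosen so that
$$M\ge\max\Big\{\sum_{i=1}^d\lceil s_i\rceil,\ \frac{ks}{k-1}\Big\}.\tag{3.1}$$

### 3.2. Selection procedure

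We use the rule of Lepskii (1991). Let $\mathbb H_n$ be the set of bandwidths $h=2^{-j}$, $j\in\mathbb N_0$, such that $nh^\kappa\ge\log n$. For a constant $C_\star>0$, put $U_h=C_\star\{\log n/(nh^\kappa)\}^{1/2}$ and
$$\hat h=\max\{h\in\mathbb H_n:|\hat f_h-\hat f_{h'}|\le4U_{h'}\text{ for all }h'\in\mathbb H_n\text{ with }h'\le h\}.$$
The adaptive estimator $\hat f$ is the projection of $\hat f_{\hat h}$ onto $[0,L]$.

## 4. Main results

Section 4.1 shows that $\sigma$ governs both the bias and the size of the admissible perturbations, and then evaluates $\sigma$. Sections 4.2 and 4.3 deduce the minimax rates on a simplex and on cusps.

### 4.1. General results

**Proposition 4.1 (Bounds on the bias and variance).** *Suppose that $\mathcal D\supseteq\mathcal C$, that $\sigma>0$, and that (2.2) and (3.1) hold. For $f\in\mathcal H(\mathbf s,L)$ and $0<h\le1$,*
$$|\mathsf E\hat f_h-f(0)|\lesssim h^\sigma,\qquad\mathsf{Var}(\hat f_h)\lesssim(nh^\kappa)^{-1}.$$

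**Proposition 4.2 (Extremal perturbations).** *Fix $C_0>0$ and let $Z_h=\{u:\|\eta(u)\|_\infty\le C_0h^k\}$. There are functions $g_h\in C^\infty(\mathbb R^d)$, depending only on $u_1,\dots,u_p$, such that for all small $h$,*
$$g_h(0)=h^\sigma,\qquad\sup|g_h|\lesssim h^\sigma,\qquad\|g_h\|_{\mathbf s,Z_h}\lesssim1,\qquad g_h=0\ \text{ on }Z_h\cap\{|\xi|\ge2h\}.$$

**Theorem 4.3 (Value of the effective smoothness).** *Let $p\ge2$ and $k>1$.*

1. *If $s\le1$, then $\sigma=(ks-k+1)_+$.*
2. *If $p=2$, then for every $s>0$,*
$$\sigma=\max_{j\in\mathbb N_0}\min\{j,\ ks-(k-1)(2j-1)\}.\tag{4.1}$$
3. *Let $\theta=\frac12\{p-(p-2)k\}_+$. If $s\ge1$, then*
$$\max\Big\{1,\ \frac\theta2(s-1)\Big\}\le\sigma\le1+\theta(s-1).\tag{4.2}$$

*In particular, $\sigma<s$ unless $s=1$. For $p\ge3$, we have $\sigma=1$ for all $s\ge1$ if and only if $k\ge p/(p-2)$.*

### 4.2. Domains with simple geometries

Let $d\ge3$ and consider the simplex
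$$\mathcal S=\{u\in\mathbb R^d:0\le u_2-u_1\le\dots\le u_{d-1}-u_1\le u_d\le u_1\le1\}.$$
It is convex, so it is a simple domain in the sense of Bertin, Klutchnikoff and Ouimet (2025). When the last coordinate is the least smooth, the rate is nevertheless that of a cusp inscribed along one of its edges.

**Theorem 4.4 (Minimax rate on a simplex).** *Let $\mathcal D=\mathcal S$, $r=s_d$ and $s=\min_{i<d}s_i$, and suppose that $r<s$. The equation $\sigma_{d-1,k}(s)=kr$ has a unique solution $k_*>1$, and*
$$R_n^*(\mathbf s,L)\asymp n^{-r/(2r+d-1+1/k_*)}.$$
*If $d\ge4$ and $r\ge1$, then $d-1+1/k_*$ is larger than $d-2/(d-1)$ for every $s$, and it converges to this number as $s\to\infty$.*

**Remark 1.** On a cube, making $d-1$ coordinates very smooth brings the rate close to the univariate rate $n^{-r/(2r+1)}$. On $\mathcal S$, with $d\ge4$ and $r\ge1$, it removes less than $2/(d-1)$ of one dimension.

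**Remark 2.** The anisotropic class proposed by Bertin, Klutchnikoff and Ouimet requires $|f(u)-q(u)|\le L\sum_i|u_i|^{s_i}$ near the origin, for a polynomial $q$ of bounded degree. Take $\mathbf s=(s,\dots,s,r)$ and build $\hat f_h$ on the cusp $\mathcal S\cap\{u_d\le u_1^{s/r}\}$. For large $M$, the kernel reproduces $q$, so the bias is $O(h^s)$. This gives the rate $n^{-r/(2r+d-1+r/s)}$ for uniformly bounded densities in that class.

For $s\ne1$ we have $k_*<s/r$, so the rate of Theorem 4.4 is polynomially slower. The proposed class therefore does not contain the classical one, even on a tetrahedron. For instance, with $\mathbf s=(2,2,1)$ we get $k_*=3/2$, and the two exponents are $2/9$ and $3/14$.

### 4.3. Domains with complicated geometries

**Theorem 4.5 (Minimax rate on cusps).** *Let $\mathcal D=\mathcal C$ and suppose that (2.2) holds. Then*
$$R_n^*(\mathbf s,L)\asymp n^{-\sigma/(2\sigma+\kappa)}.$$
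*In particular, if $d\ge3$, the cusp is oblique and $k\ge d/(d-2)$, then*
$$R_n^*(\mathbf s,L)\asymp n^{-1/\{3+k(d-1)\}}\qquad\text{for every }\mathbf s\in[1,\infty)^d.\tag{4.3}$$

**Remark 3.** Four consequences and comments follow.

1. On an oblique cusp, smoothness beyond $\min_is_i$ in some of the coordinates never improves the rate. If $\min_is_i\le1-1/k$, then $\sigma=0$ and no estimator is uniformly consistent.

2. For an oblique rotation of $\mathcal D_k$, formula (4.1) gives $|\sigma-ks/(2k-1)|<1$, and it gives $\sigma=1$ for $1\le s\le3-2/k$. Thus, for $k\ge2$ and $\mathbf s=(2,2)$, an arbitrarily small rotation changes the rate from $n^{-2/(k+5)}$ to $n^{-1/(k+3)}$.

3. The rate (4.3) is attained by the local polynomial estimator of degree zero, which is the histogram with bin $\mathcal C\cap[-h,h]^d$. Indeed, $f$ is locally Lipschitz in the interior of $\mathcal C$, with a uniform constant. Following the curves $x\mapsto xv+x^kz$, for $z$ interior to $B$, gives $|f(u)-f(0)|\lesssim\xi(u)$. The bias is then $O(h)$ and the variance is $O(n^{-1}h^{-\kappa})$.

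4. For $p\ge3$, $k<p/(p-2)$ and $s>1$, we have no closed formula for $\sigma$. In this range it is given exactly by Definition 3 and estimated by (4.2).

**Theorem 4.6 (Adaptivity on cusps).** *Let $\mathcal D=\mathcal C$, and fix $L$ and $s_{\max}$. Choose $M$ so that (3.1) holds for all $\mathbf s\in(0,s_{\max}]^d$, and choose $C_\star$ large enough in terms of $L$, $K$ and $\mathcal C$. Let $\mathbf s\in(0,s_{\max}]^d$ satisfy (2.2) and $\sigma>0$, and put $\phi_n=(n^{-1}\log n)^{\sigma/(2\sigma+\kappa)}$.*

1. *We have $\sup_{f\in\mathcal H(\mathbf s,L)}R_n(\hat f,f)\lesssim\phi_n$.*
2. *If the risk of an estimator at the uniform density is $O(n^{-\beta})$ for some $\beta>\sigma/(2\sigma+\kappa)$, then its maximal risk over $\mathcal H(\mathbf s,L)$ is $\gtrsim\phi_n$.*

The logarithm is therefore unavoidable for any estimator that also adapts to a class with larger effective smoothness.

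## 5. Preliminary technical lemmas

A *form* is a homogeneous real polynomial. We write $\deg_i$ for the degree in $u_i$, and $\mathbf 1=(1,\dots,1)\in\mathbb R^p$.

**Lemma 5.1.** *Let $\Pi\subseteq\mathcal D$ be compact and convex, and suppose that its segments parallel to $e_i$ have length at most $\ell$. If $\Psi$ is smooth and supported in $\Pi$, then for $f\in\mathcal H(\mathbf s,L)$ and $\alpha\in\mathbb N_0^d$,*
$$\Big|\int f\,\partial^\alpha\Psi\Big|\le L\,\ell^{\min(\alpha_i,s_i)}\,\|\partial^\alpha\Psi\|_1.$$

*Proof.* The case $\alpha_i=0$ follows from $|f|\le L$. Otherwise, consider a line parallel to $e_i$ that meets $\Pi$ in a segment. On this line, $\partial^\alpha\Psi$ is orthogonal to the polynomials of degree less than $\alpha_i$. Subtract from $f$ its Taylor polynomial of degree $\min(\alpha_i-1,m_i)$ at a point of the segment. The remainder is at most $L\ell^{\min(\alpha_i,s_i)}$ on the segment. Fubini's theorem gives the result. ∎

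**Lemma 5.2 (Duality).** *Let $p\ge2$ and $0\le\tau\le s$. Let $N\ge0$ be the greatest integer such that $(k-1)N<ks-\tau$. The following are equivalent.*

(a) *$\sigma\le\tau$.*

(b) *There is a linear functional $E$ on the polynomial functions of degree at most $N$ on $\Lambda$ such that $E(1)=1$, and $E(\lambda^\alpha)=0$ whenever $|\alpha|\le N$ and $k\|\alpha\|_\infty-(k-1)|\alpha|>\tau$.*

(c) *There is a form $P$ of degree $N$ in $u_1,\dots,u_p$ such that $P(\mathbf 1)\ne0$ and*
$$k\deg_i(T^{N-a}P)-(k-1)a\le\tau\qquad\text{for }1\le i\le p,\ 0\le a\le N.$$

*Proof.* The multi-indices in (b) are exactly those with $\nu(\alpha)>\tau$. Statement (a) says that the constant $1$ is not in the span of the corresponding monomials on $\Lambda$. This is equivalent to (b).

Restriction to $\Lambda$ is an isomorphism from the forms of degree $N$ in $\lambda$ onto the polynomial functions of degree at most $N$ on $\Lambda$. The preimage of $\lambda^\alpha$ is $\lambda^\alpha(\sum_i\lambda_i)^{N-|\alpha|}$. The linear functionals on these forms are the maps $Q\mapsto Q(\partial)P$, where $P$ is a form of degree $N$. Under this correspondence,
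$$E(1)=T^NP=N!\,P(\mathbf 1),\qquad E(\lambda^\alpha)=\partial^\alpha T^{N-|\alpha|}P.$$
The last number is $\alpha!$ times the coefficient of $u^\alpha$ in $T^{N-|\alpha|}P$. Hence (b) and (c) are equivalent, after normalizing $P$. ∎

The next lemma explains why only the smallest of $s_1,\dots,s_p$ matters.

**Lemma 5.3.** *Let $p\ge2$. There is a finitely supported signed measure $\mu$ on $\Lambda$ with total mass $1$ such that $\int\lambda^\alpha\,\mathrm d\mu=0$ whenever*
$$k\min(\alpha_i,s_i)-(k-1)|\alpha|>\sigma\qquad\text{for some }i\le p.\tag{5.1}$$

*Proof.* We may assume that $s_1=s$. Take $N$ and $E$ from Lemma 5.2 with $\tau=\sigma$. The monomials in $\lambda_2,\dots,\lambda_p$ form a basis of the polynomial functions on $\Lambda$. Extend $E$ by giving the value $0$ to those of degree greater than $N$.

Let $\alpha$ satisfy (5.1) with index $i$. If $|\alpha|\le N$, then $E(\lambda^\alpha)=0$ by (b). If $|\alpha|>N$, then $ks_1-(k-1)|\alpha|\le\sigma$, so $i\ne1$. Substituting $\lambda_1=1-\lambda_2-\dots-\lambda_p$ expresses $\lambda^\alpha$ as a combination of monomials $\lambda^\gamma$ with $\gamma_1=0$, $\gamma_i\ge\alpha_i$ and $|\gamma|\le|\alpha|$. Each such $\gamma$ satisfies (5.1). Thus $E(\lambda^\gamma)=0$, by (b) if $|\gamma|\le N$ and by construction otherwise.

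Only finitely many $\alpha$ satisfy (5.1). On the finite-dimensional space spanned by these monomials and $1$, the functional $E$ is a linear combination of point evaluations. This combination defines $\mu$. ∎

For $\mathbf b\in\mathbb N_0^p$, let $V_a(\mathbf b)$ be the space of forms $Q$ of degree $a$ in $u_1,\dots,u_p$ with $\deg_iQ\le b_i$ for all $i$. The following lemma is classical (Stanley, 1980; Proctor, 1982), and we recall its short proof.

**Lemma 5.4 (Lefschetz property).**

1. *If $a\ge1$ and $|\mathbf b|\ge2a-1$, then $T$ maps $V_a(\mathbf b)$ onto $V_{a-1}(\mathbf b)$.*
2. *If $Q\in V_a(\mathbf b)$ is nonzero and $TQ=0$, then $|\mathbf b|\ge2a$.*

*Proof.* Give $\bigoplus_aV_a(\mathbf b)$ the inner product for which the monomials are orthogonal and $\|u^\alpha\|^2=\prod_i\binom{b_i}{\alpha_i}^{-1}$. The adjoint of $T$ satisfies $T^*u^\alpha=\sum_i(b_i-\alpha_i)u_iu^\alpha$. A direct computation gives $(TT^*-T^*T)u^\alpha=(|\mathbf b|-2|\alpha|)u^\alpha$. Therefore
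$$\|T^*Q\|^2=\|TQ\|^2+(|\mathbf b|-2a)\|Q\|^2,\qquad Q\in V_a(\mathbf b).$$
This proves the second assertion. If $|\mathbf b|\ge2a-1$, it also shows that $T^*$ is injective on $V_{a-1}(\mathbf b)$, which proves the first. ∎

For a form $P$ of degree $N$ with $P(\mathbf 1)\ne0$, define
$$\omega_i(P)=\max_{0\le a\le N}\{k\deg_i(T^{N-a}P)-(k-1)a\}.$$
The term $a=0$ shows that $\omega_i(P)\ge0$.

**Lemma 5.5 (Discriminant bound).** *Let $p\ge2$, and let $\theta$ be as in Theorem 4.3. Every form $P$ of degree $N$ with $P(\mathbf 1)\ne0$ satisfies $\sum_{i=1}^p\omega_i(P)\ge\theta N$.*

*Proof.* We may assume that $\theta>0$, $N\ge1$ and $P(\mathbf 1)=1$. Taylor's formula gives
$$P(u+t\mathbf 1)=\sum_{a=0}^NA_a(u)\,t^{N-a},\qquad A_a=\frac{T^{N-a}P}{(N-a)!},\qquad A_0=1.\tag{5.2}$$
Give weight $k$ to $u_i$, weight $k-1$ to $t$, and weight $0$ to the other variables. The weighted degree of (5.2) is then $\omega_i(P)+(k-1)N$. Weighted degrees add under multiplication, and hence so does $\omega_i$. The factors of $P$ are forms that do not vanish at $\mathbf 1$, so it suffices to treat irreducible $P$.

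If $N=1$, then $P$ involves some variable $u_i$, and $\omega_i(P)=1\ge\theta$.

Let $N\ge2$. The polynomial (5.2) is the image of $P$ under an automorphism of $\mathbb R[u,t]$, so it is irreducible. It is monic in $t$, and Gauss's lemma shows that it is irreducible over $\mathbb R(u)$. Its discriminant $\Delta(u)$ with respect to $t$ is therefore nonzero.

The discriminant is a linear combination of products $A_{a_1}\cdots A_{a_{2N-2}}$ with $\sum_la_l=N(N-1)$. Hence $\Delta$ is a form of degree $N(N-1)$. Since $k\deg_iA_a\le(k-1)a+\omega_i(P)$, we also have
$$k\deg_i\Delta\le(k-1)N(N-1)+2(N-1)\,\omega_i(P).$$
A shift of $t$ does not change the discriminant, so $T\Delta=0$. Lemma 5.4 now gives $\sum_i\deg_i\Delta\ge2N(N-1)$. Summing the last display over $i$ and dividing by $2(N-1)$, we obtain
$$\sum_i\omega_i(P)\ge\tfrac12\{2k-p(k-1)\}N=\theta N.\qquad∎$$

The last lemma contains two standard reductions. The second is the argument of Brown and Low (1996).

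**Lemma 5.6.** *Let $\sigma\ge0$ and $\kappa>0$. Suppose that for all small $h$ there is a continuous function $G_h$ on $\mathcal D$ with*
$$G_h(0)=h^\sigma,\qquad\sup|G_h|\lesssim h^\sigma,\qquad\|G_h\|_{\mathbf s,\mathcal D}\lesssim1,\qquad\mathrm{Leb}\{G_h\ne0\}\lesssim h^\kappa.$$
*Then $R_n^*(\mathbf s,L)\gtrsim n^{-\sigma/(2\sigma+\kappa)}$, and the second assertion of Theorem 4.6 holds.*

*Proof.* Let $f_0=1/\mathrm{Leb}(\mathcal D)$ and $f_1=f_0+c(G_h-\bar G_h)$, where $\bar G_h=O(h^{\sigma+\kappa})$ is the mean of $G_h$ over $\mathcal D$. Since $f_0<L$, both functions belong to $\mathcal H(\mathbf s,L)$ when the constant $c>0$ is small. For small $h$,
$$\delta:=f_1(0)-f_0(0)\ge\frac{ch^\sigma}2,\qquad\chi^2:=\int_{\mathcal D}\frac{(f_1-f_0)^2}{f_0}\le Cc^2h^{2\sigma+\kappa},$$
where $C$ does not depend on $c$ or $h$.

The Kullback–Leibler divergence between the two sample laws is at most $n\chi^2$. By Theorem 2.2 of Tsybakov (2009), every test between them has maximal error probability at least $e^{-n\chi^2}/4$. Hence $R_n^*\ge\delta e^{-n\chi^2/2}/4$. Taking $h=n^{-1/(2\sigma+\kappa)}$ proves the first claim.

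For the second claim, take $h=(n^{-1}\log n)^{1/(2\sigma+\kappa)}$. Choose $c$ so small that $Cc^2/2<\beta-\sigma/(2\sigma+\kappa)$. The Cauchy–Schwarz inequality gives
$$\mathsf E_{f_1}|\tilde f-f_0(0)|\le(1+\chi^2)^{n/2}R_n(\tilde f,f_0)\lesssim n^{Cc^2/2-\beta}=o(h^\sigma).$$
Therefore $R_n(\tilde f,f_1)\ge\delta-o(h^\sigma)\gtrsim\phi_n$. ∎

## 6. Proofs of the propositions and theorems

### Proof of Proposition 4.1

The variance is at most $n^{-1}L\int\mathbb K_h^2\lesssim(nh^\kappa)^{-1}$. For the bias, it suffices to prove that
$$\Big|\int f\,(\mathbb K_h-\mathbb K_{h/2})\Big|\lesssim h^\sigma.\tag{6.1}$$
Indeed, the kernels have integral $1$, constant $L^1$ norm and supports that shrink to the origin. Thus $\int f\,\mathbb K_h\to f(0)$ as $h\to0$, and (6.1) can be summed over $h,h/2,h/4,\dots$ because $\sigma>0$.

For a smooth function $\Psi$ supported in $\Pi_1$, put $\Psi_h(u)=h^{-\kappa}\Psi(h^{-1}\xi v+h^{-k}\eta)$. This function is supported in $\Pi_h$ and satisfies
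$$hT\Psi_h=(T\Psi)_h,\qquad\|\partial^\alpha\Psi_h\|_1\lesssim h^{-k|\alpha|}.\tag{6.2}$$
If $e_i$ is not parallel to $v$, then $\eta(e_i)\ne0$, so the segments of $\Pi_h$ parallel to $e_i$ have length $O(h^k)$. For such $i$, Lemma 5.1 gives
$$\Big|\int f\,\partial^\alpha\Psi_h\Big|\lesssim h^{k\min(\alpha_i,s_i)-k|\alpha|}.\tag{6.3}$$

For $0<t<1$, all moments of $K-K_t$ of order less than $M$ vanish. Hence $K-K_t$ is the $M$th derivative of a smooth function supported in $[t/2,1]$. Replace the factors of $\mathbb K_1$ by those of $\mathbb K_{1/2}$ one at a time, and then rescale. This gives
$$\mathbb K_h-\mathbb K_{h/2}=h^MT^M\Psi_h^{(1)}+\sum_{j=2}^dh^{kM}\partial_{v_j}^M\Psi_h^{(j)},\tag{6.4}$$
where the $\Psi^{(j)}$ are fixed smooth functions supported in $\Pi_1$.

Suppose that $p\ge2$, so that (6.3) holds for every $i$. For $j\ge2$, the operator $\partial_{v_j}^M$ is a combination of operators $\partial^\alpha$ with $|\alpha|=M$. By (3.1), each of them has $\alpha_i\ge s_i$ for some $i$. Its contribution to (6.1) is $O(h^{ks_i})$, which is $O(h^\sigma)$ by (2.2) and $\sigma\le s$.

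For the first term of (6.4), take the identity (2.1) with $\tau=\sigma$. Its multi-indices satisfy $|\alpha|\le M$. Making it homogeneous of degree $M$ and replacing $\lambda_i$ by $\partial_i$ gives
$$T^M=\sum_{\nu(\alpha)\ge\sigma}c_\alpha\,\partial^\alpha T^{M-|\alpha|}.$$
By (6.2),
$$h^MT^M\Psi_h^{(1)}=\sum_{\nu(\alpha)\ge\sigma}c_\alpha\,h^{|\alpha|}\,\partial^\alpha\big(T^{M-|\alpha|}\Psi^{(1)}\big)_h.$$
Apply (6.3) with an index $i\le p$ such that $\alpha_i=\|\alpha\|_\infty$. The term indexed by $\alpha$ contributes $O(h^{\nu(\alpha)})=O(h^\sigma)$. This proves (6.1).

If $p=1$, then $T=\partial_1$ and $\sigma=s_1$. Terms with $\alpha_i\ge s_i$ for some $i\ge2$ are bounded as before. Every other term of (6.4) contains at least $s_1$ derivatives in $u_1$, and has bounded $L^1$ norm by (6.2). Lemma 5.1 with $i=1$ and $\ell=h$ bounds its contribution by $O(h^{s_1})$. ∎

### Proof of Proposition 4.2

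Fix a smooth function $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$. Let $\mu$ be the measure of Lemma 5.3 if $p\ge2$, and the unit mass at $\lambda=1$ if $p=1$. With $\langle\lambda,u\rangle=\sum_{i\le p}\lambda_iu_i$, define
$$g_h(u)=h^\sigma\int\varphi\Big(\frac{\langle\lambda,u\rangle}h\Big)\,\mathrm d\mu(\lambda).$$
The first two properties are immediate. For $u\in Z_h$ and $\lambda$ in the support of $\mu$,
$$\frac{\langle\lambda,u\rangle}h=\frac\xi h+\frac{\langle\lambda,\eta\rangle}h=\frac\xi h+O(h^{k-1}).$$
Since $k>1$, this gives the last property for small $h$.

It remains to bound the norm. For $i>p$, the function is constant in the direction $e_i$. If $p=1$, then $g_h=h^{s_1}\varphi(u_1/h)$ is the usual Hölder bump, whose norm is bounded.

Suppose that $p\ge2$, and fix $i\le p$ and $0\le j\le m_i+1$. Then
$$\partial_i^jg_h(u)=h^{\sigma-j}\int\lambda_i^j\,\varphi^{(j)}\Big(\frac\xi h+\frac{\langle\lambda,\eta\rangle}h\Big)\,\mathrm d\mu(\lambda).$$
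Let $a$ be the smallest nonnegative integer such that
$$k\min(j,s_i)-(k-1)(j+a)\le\sigma.\tag{6.5}$$
Expand $\varphi^{(j)}$ around $\xi/h$, with a remainder of order $a$. The term of order $a'<a$ contains the factor $\int\lambda_i^j\langle\lambda,\eta\rangle^{a'}\,\mathrm d\mu$. This is a combination of moments with $\alpha_i\ge j$ and $|\alpha|=j+a'$. By the minimality of $a$, these multi-indices satisfy (5.1), so the term vanishes. Only the remainder is left, and (6.5) gives
$$|\partial_i^jg_h(u)|\lesssim h^{\sigma-j+(k-1)a}\le h^{-k(j-s_i)_+},\qquad u\in Z_h.$$

The derivatives of order $j\le m_i$ are therefore bounded. If $u,u'\in Z_h$ lie on a line parallel to $e_i$, then $|u_i-u_i'|\lesssim h^k$. The case $j=m_i+1$ then yields
$$|\partial_i^{m_i}g_h(u)-\partial_i^{m_i}g_h(u')|\lesssim h^{-k(m_i+1-s_i)}|u_i-u_i'|\lesssim|u_i-u_i'|^{s_i-m_i}.\qquad∎$$

### Proof of Theorem 4.3

*First assertion.* If $s\le1$ and $\alpha\ne0$, then $\nu(\alpha)=ks-(k-1)|\alpha|\le ks-k+1$. The identities $1=1$ and $1=\sum_i\lambda_i$ show that the resulting upper bound $(ks-k+1)_+$ is attained.

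*Second assertion.* Let $p=2$ and $j\ge1$. Each term in the expansion of $1=(\lambda_1+\lambda_2)^{2j-1}$ is divisible by $\lambda_1^j$ or by $\lambda_2^j$. Substitute $\lambda_2=1-\lambda_1$ in terms of the first kind and $\lambda_1=1-\lambda_2$ in the others. This writes $1$ as a combination of the powers $\lambda_i^l$ with $j\le l\le2j-1$. For such a power,
$$\nu=\min\{l,\ ks-(k-1)l\}\ge\min\{j,\ ks-(k-1)(2j-1)\}.$$
Together with $\sigma\ge0$, this proves that $\sigma$ is at least the right-hand side of (4.1).

Conversely, suppose that $\sigma>0$ and let $j=\lceil\sigma\rceil$. Take an identity (2.1) with $\tau=\sigma$, and let $N$ be the largest degree of its monomials. Then $\sigma\le ks-(k-1)N$. Every monomial satisfies $\|\alpha\|_\infty\ge\nu(\alpha)\ge\sigma$, so it is divisible by $\lambda_1^j$ or by $\lambda_2^j$.

Collect the terms divisible by $\lambda_1^j$ and put $\lambda=(x,1-x)$. We obtain a polynomial $A(x)$ of degree at most $N$ such that $x^j$ divides $A$ and $(1-x)^j$ divides $1-A$. Its derivative is nonzero and divisible by $x^{j-1}(1-x)^{j-1}$. Hence $N\ge2j-1$, and $\sigma\le\min\{j,ks-(k-1)(2j-1)\}$.

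*Upper bound in (4.2).* Note that $0\le\theta\le1$, and that
$$p(k-1)=2(k-\theta)\qquad\text{if }\theta>0.\tag{6.6}$$
Let $\tau=1+\theta(s-1)\le s$, and let $N$ be as in Lemma 5.2. The sequence $b_a=\lceil(2a-1)/p\rceil$ is nondecreasing, with $b_0=0$ and $pb_a\ge2a-1$. Starting from $P_0=1$, Lemma 5.4 provides forms
$$P_a\in V_a(b_a\mathbf 1)\qquad\text{with}\qquad TP_a=P_{a-1},\qquad a\ge1.$$
We check condition (c) of Lemma 5.2 for $P=P_N$. We have $N!\,P(\mathbf 1)=1$ and $T^{N-a}P=P_a$. The case $a=0$ is clear. For $a\ge1$, the inequality $b_a\le1+2(a-1)/p$ gives
$$k\deg_iP_a-(k-1)a\le1+\frac{p-(p-2)k}p(a-1)\le1+\frac{2\theta}p(a-1).$$
If $\theta=0$, the right-hand side equals $\tau$. If $\theta>0$, the definition of $N$ and (6.6) give
$$(k-1)(N-1)<(k-\theta)(s-1)=\tfrac12p(k-1)(s-1),$$
so the right-hand side is at most $\tau$ for all $a\le N$. Thus $\sigma\le\tau$.

*Lower bound in (4.2).* The identity $1=\sum_i\lambda_i$ gives $\sigma\ge1$. Suppose that $\theta>0$, and take $N$ and $P$ from Lemma 5.2 with $\tau=\sigma$. Then $\omega_i(P)\le\sigma$ for all $i$, so Lemma 5.5 gives $N\le p\sigma/\theta$. The definition of $N$ also gives $ks-\sigma\le(k-1)(N+1)$. Using (6.6), we obtain
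$$k(s-1)+1\le\sigma+(k-1)N\le\frac{2k-\theta}\theta\,\sigma.$$
Hence $\sigma\ge\theta(s-1)/2$.

*Consequences.* For $s<1$, the first assertion gives $\sigma<s$. For $s>1$ and $p\ge3$, the same inequality follows from (4.2), because $\theta<1$. For $s>1$ and $p=2$, equality in $\sigma\le s$ would require an integer $j$ with $j\ge s\ge2j-1$, which is impossible. Finally, (4.2) shows that $\sigma=1$ for all $s\ge1$ exactly when $\theta=0$. ∎

### Proof of Theorem 4.4

Let $p=d-1$. Each $\nu(\alpha)$ is an affine nonincreasing function of $k$. For $k\ge k_0>1$, only multi-indices with $|\alpha|\le k_0s/(k_0-1)$ matter in Definition 3. On this range, $\sigma_{p,k}(s)$ is a finite maximum of finite minima of such functions. It is therefore continuous and nonincreasing in $k$.

Every monomial in the expansion of $1=(\sum_i\lambda_i)^{p\lceil s\rceil}$ has $\|\alpha\|_\infty\ge s$. Hence $\sigma_{p,k}(s)\to s$ as $k\downarrow1$. The continuous function $k\mapsto\sigma_{p,k}(s)-kr$ thus decreases strictly from $s-r>0$ to $-\infty$, and it has a unique zero $k_*$. From now on $k=k_*$, so that $\sigma=kr$ and
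$$\frac\sigma{2\sigma+\kappa}=\frac r{2r+d-1+1/k}.$$

The set $\mathcal S\cap\{u_d\le u_1^k\}$ is the cusp with $v=e_1+\dots+e_p$, $H=\{u_1=0\}$ and $B=\{z:0=z_1\le z_2\le\dots\le z_d\le1\}$. Condition (2.2) holds with equality. Proposition 4.1 with $h=n^{-1/(2\sigma+\kappa)}$ gives the upper bound.

For the lower bound, take $g_h$ from Proposition 4.2 with $C_0=1$, and let
$$G_h(u)=g_h(u)\,\varphi(u_d/h^k),\qquad u\in\mathcal S.$$
On $\mathcal S$ we have $\|\eta(u)\|_\infty=u_d$. Hence $G_h$ vanishes outside $Z_h\cap\{0\le\xi\le2h\}$, a set of volume $O(h^\kappa)$.

Along a segment parallel to $e_i$ with $i\le p$, the factor $\varphi(u_d/h^k)$ is constant. Either it is zero or the segment lies in $Z_h$, where Proposition 4.2 applies. Along a segment parallel to $e_d$, the factor $g_h$ is constant and is $O(h^\sigma)=O\{(h^k)^r\}$. There $G_h$ is a bounded multiple of the usual $r$-Hölder bump of width $h^k$. Thus $\|G_h\|_{\mathbf s,\mathcal S}\lesssim1$, and Lemma 5.6 gives the lower bound.

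Finally, let $d\ge4$ and $r\ge1$. Then $\sigma=kr>1$, so (4.2) forces $\theta>0$, that is, $k<(d-1)/(d-3)$. The lower bound in (4.2) gives $\theta\le2kr/(s-1)$, which tends to $0$ as $s\to\infty$. Hence $1/k$ tends to $1-2/(d-1)$ from above. ∎

### Proof of Theorem 4.5

If $\sigma>0$, the upper bound follows from Proposition 4.1 with $h=n^{-1/(2\sigma+\kappa)}$. If $\sigma=0$, the zero estimator has risk at most $L$.

For the lower bound, apply Proposition 4.2 with $C_0=3^k\max_{z\in B}\|z\|_\infty$, so that $\mathcal C\cap\{\xi\le3h\}\subseteq Z_h$. Let $G_h=g_h$ on this part of $\mathcal C$, and $G_h=0$ on the rest. Then $G_h$ vanishes wherever $\xi\ge2h$, so it is smooth along segments and its support has volume $O(h^\kappa)$.

Its derivative bounds are those of $g_h$. For the Hölder condition, the only new case is a pair of points with $\xi<2h$ and $\xi>3h$. Replacing the second point by the point of the segment where $\xi=5h/2$ leaves the increment unchanged and reduces the distance. Hence $\|G_h\|_{\mathbf s,\mathcal C}\lesssim1$, and Lemma 5.6 applies.

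Statement (4.3) follows from Theorem 4.3 with $p=d$. ∎

### Proof of Theorem 4.6

The second assertion follows from Lemma 5.6, applied to the functions $G_h$ of the preceding proof.

For the first, note that $\sup|\mathbb K_h|\lesssim h^{-\kappa}$, that $\mathsf E\{\mathbb K_h^2(X_1)\}\lesssim h^{-\kappa}$, and that $U_h\le C_\star$ on $\mathbb H_n$. Bernstein's inequality gives
$$\mathsf P(|\hat f_h-\mathsf E\hat f_h|>U_h)\le2n^{-cC_\star^2/(1+C_\star)},\qquad h\in\mathbb H_n,$$
where $c>0$ depends only on $L$, $K$ and $\mathcal C$. The grid has $O(\log n)$ elements. For large $C_\star$, the event $\Omega$ that $|\hat f_h-\mathsf E\hat f_h|\le U_h$ for all $h\in\mathbb H_n$ therefore has probability at least $1-1/n$.

Write the bias bound of Proposition 4.1 as $C_1h^\sigma$, and let $h_*$ be the largest $h\in\mathbb H_n$ with $C_1h^\sigma\le U_h$. It exists for large $n$, and $U_{h_*}\asymp\phi_n$. On $\Omega$, we have $|\hat f_h-f(0)|\le2U_h$ for all $h\le h_*$ in the grid. It follows that $\hat h\ge h_*$, and then
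$$|\hat f-f(0)|\le|\hat f_{\hat h}-\hat f_{h_*}|+|\hat f_{h_*}-f(0)|\le6U_{h_*}.$$
Outside $\Omega$, the error is at most $L$. Hence $R_n^2(\hat f,f)\le36U_{h_*}^2+L^2/n\lesssim\phi_n^2$. ∎
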